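# Crosstalk: A Sharp Threshold for Per-Querier Privacy Under Adaptive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems such as the W3C Attribution API give each querier its own differential privacy (DP) budget. This guarantee can fail when data reacts to other queriers' results, and it was known to hold only when queriers are perfectly siloed. We determine how much reaction it can survive. A querier's *exposure* is the sum, over the other queriers, of the largest total change that each can cause in its true answers.

With $\epsilon$-DP budgets, exposure at most $X$, and $R=\epsilon X/2<1$, every querier's view is $\epsilon/(1-R)$-DP, for any number of adaptive queriers and any horizon. The factor $1/(1-R)$ is optimal as $\epsilon\to0$. For approximate DP with Laplace or Gaussian noise, changes need only be accumulated in $\ell_2$ over time.

Conversely, consider any mechanism that admits arbitrarily many queriers and, after every history, answers real-valued sums over fresh records within $\alpha$ with probability at least $\pi$. If $\pi X/(2\alpha)>1$, some data generator gives one querier a constant fraction of a full coalition's distinguishing advantage, using only arbitrarily weak pairwise influences. The constant $1$ cannot be lowered.

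## 1 Introduction

Browser vendors are standardizing the Attribution API, which measures advertising through noisy sums instead of cross-site tracking [2]. Each device keeps a privacy budget for each querier, such as an advertiser. The intended promise is that a querier who does not collude learns at most $\epsilon$ about a record.

Tholoniat et al. [1] showed that this promise can fail without collusion. Advertisers act on their measurements, their actions shape later data, and other advertisers measure that data. In their example, privacy loss grows linearly with the number of queriers. They recover the guarantee under a *siloing* assumption, which forbids all dependence between queriers and which they consider unrealistic.

Two questions remain. How much dependence can a per-querier guarantee tolerate? And could a better mechanism, perhaps with shared state or correlated noise, tolerate more? We answer both in terms of exposure (Def. 3.1).

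*Contribution 1:* We prove composition theorems for queriers coupled through feedback. If exposure is at most $X$ and $R=\epsilon X/2<1$, then pure per-querier budgets guarantee $\epsilon/(1-R)$-DP (Thm. 3.2). Subject to the exposure bound, the data generator may be any function of all past results, and influence may run in cycles. For Laplace or Gaussian noise and approximate DP, it suffices that exposure measured in $\ell_2$ stay below the noise scale (Thm. 3.4). A weak, persistent coupling can therefore last quadratically longer than the first theorem allows.

*Contribution 2:* We prove a matching limit for every mechanism that is open to new queriers and accurate on fresh real-valued sums. Above the threshold, queriers can form an amplifier that passes any test on a coalition's joint view to one observer (Thm. 4.2). A per-querier bound on distinguishing advantage then implies a global bound, up to a constant factor.

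The number $R$ acts like the reproduction number of an epidemic. It bounds the factor by which information about a record is multiplied as it passes from one generation of queriers to the next.

## 2 Background

### 2.1 Per-Querier Accounting

A record in Attribution is one device's activity in one epoch. A query sums a contribution from each record and adds Laplace noise. Individual privacy filters [3, 4] on the device drop contributions once a budget is spent.

We rescale queries so that the noise scale is always $\lambda=1/\epsilon$. The per-querier filter then says that a record's contributions to one querier have total absolute value at most $1$. A histogram counts as a sequence of scalar queries.

### 2.2 Multi-Querier System Model

We use the model of [1], which builds on [5]. There are finitely many queriers and steps, and step $t$ belongs to querier $k(t)$. A *transcript* $v$ lists all answers. A querier's *view* lists its own.

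Before each step, a generator $\mathcal G$ adds records as a function of the whole transcript so far. The querier then chooses a query from its own view. A challenge bit $\chi$, hidden from both, decides whether a fixed record $x_0$ is inserted at a fixed time. A *scenario* is a choice of generator, queriers, and challenge record. Scenarios are deterministic. Our upper bounds extend to randomized scenarios whenever their hypotheses hold for every fixing of the coins.

A view is $\epsilon'$-DP if the probability of every event changes by a factor of at most $e^{\epsilon'}$ between $\chi=0$ and $\chi=1$. Its *advantage* is the total variation distance between its two laws. An $(\epsilon',\delta)$-DP view has advantage at most $\epsilon'/2+\delta$, so lower bounds on advantage also apply to approximate DP.

## 3 Contribution 1: Soundness Below the Threshold

### 3.1 Exposure

Let $b_t^\chi(v)$ be the answer at step $t$ before noise. It depends only on $\chi$ and on the entries of $v$ before $t$. Fixing $v$ fixes the queries and every record other than $x_0$. The per-querier filter therefore gives, for every $k$ and $v$,

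$$\sum_{t:\,k(t)=k}|b^1_t(v)-b^0_t(v)|\le 1. \tag{1}$$

**Definition 3.1 (Exposure).** For $p\in\{1,2\}$, the *influence* of querier $j$ on querier $k\ne j$ is

$$X^{(p)}_{kj}=\sup\ \big\|\big(b^\chi_t(v)-b^\chi_t(v')\big)_{t:\,k(t)=k}\big\|_p ,$$

where the supremum is over $\chi$ and over transcripts $v,v'$ that differ only in $j$'s entries. The *$\ell_p$ exposure* of $k$ is $\sum_{j\ne k}X^{(p)}_{kj}$. We write $X_p$ for its maximum over $k$.

Siloing gives $X_1=0$. A querier's effect on its own future data is unrestricted, and so is the number of queriers that it influences.

**General mechanisms.** The $\ell_1$ definition extends beyond noisy sums. Let $P^\chi_t(v)$ be the law of answer $t$ given the past. In (1) and Def. 3.1, replace the absolute difference of two true answers by $\epsilon^{-1}\|\ln(dP/dP')\|_\infty$, where $P,P'$ are the corresponding laws. For Laplace noise this changes nothing.

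For arbitrary pure-DP queries under a per-querier filter of capacity $\epsilon$, condition (1) holds. By group privacy, $X^{(1)}_{kj}$ is then at most the number of records that a change in $j$'s view can add or remove.

### 3.2 Pure Guarantee

Group privacy bounds a querier's loss by $\epsilon(1+X_1)$. This is a constant when exposure is comparable to the noise, however small $\epsilon$ is. The true loss is proportional to $\epsilon$.

> **Theorem 3.2 (Composition under feedback; proof in §A.2).** Let $C$ be any set of queriers.
>
> (i) For pure-DP mechanisms satisfying (1), if $R=\epsilon X_1/2<1$, then the joint view of $C$ is $\dfrac{|C|\,\epsilon}{1-R}$-DP.
>
> (ii) For sums satisfying (1), with independent additive noise whose density is unimodal with maximum $\rho$, if $R=\rho X_1<1$, then the joint view of $C$ has advantage at most $\dfrac{|C|\,\rho}{1-R}$.

Laplace noise has $\rho=\epsilon/2$, so the two definitions of $R$ agree. The counterexample of [1, Thm. 3.1] has $X_1=n$ and loss about $\epsilon+n\epsilon^2/2=\epsilon(1+R)$ for small $\epsilon$. It realizes the first two terms of the geometric series. The remaining terms can also be realized.

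> **Proposition 3.3 (Tightness; proof in §A.4).** Fix $\epsilon,X>0$, let $R=\epsilon X/2$, and let $s^*$ be the positive root of $s=\epsilon+R(1-e^{-s})$. With Laplace noise, there are scenarios with $X_1\le X$ in which one querier's pure-DP loss is at least $s^*$ minus an arbitrarily small amount.

For fixed $R<1$, we have $s^*\sim\epsilon/(1-R)$ as $\epsilon\to0$. At $R=1$, we have $s^*\ge\sqrt{2\epsilon}$. For $R>1$, we have $s^*\ge R-1$ for every $\epsilon$. The generator in these scenarios is simple: the volume of new data is proportional to the fraction of recent queriers who saw a high result.

### 3.3 Persistent Coupling

Weak coupling that lasts a long time has large $\ell_1$ exposure. The next theorem plays the role that advanced composition [6] plays for a single querier.

> **Theorem 3.4 (Advanced composition under feedback; proof in §A.3).** Suppose sums satisfying (1) receive independent Laplace noise of scale $\lambda$, or Gaussian noise of standard deviation $\lambda$. Suppose $X_2<\lambda$. For any set $C$ of queriers and any $\delta>0$, let
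> $$\epsilon'=\frac{|C|\sqrt{2\ln(1+1/\delta)}}{\lambda-X_2}.$$
> Then every event $E$ in the joint view of $C$ satisfies $\Pr_\chi[E]+\delta\le e^{\epsilon'}(\Pr_{1-\chi}[E]+\delta)$ for both values of $\chi$. In particular, the view is $(\epsilon',\delta)$-DP if $\epsilon'\le\ln2$.

For example, suppose at most $T$ of each querier's answers react to others. Suppose $j$ moves each such answer of $k$ by at most $xw_{kj}$, where $\sum_jw_{kj}\le1$. Thm. 3.2(i) applies while $T<2\lambda/x$. Thm. 3.4 applies while $T<(\lambda/x)^2$.

**Candidate approaches.** One might bound each querier's loss from the losses of those who influence it. This fails because two views can each reveal nothing while their XOR reveals the secret. One might instead couple the two worlds step by step. This bounds advantage, but it accumulates changes in $\ell_1$ and gives only additive control of rare events.

**Key insight: pricing a takeover.** We introduce a controller who sees the whole transcript and may distort each querier's answers, up to an allowance. Let $D_j$ be the most that one extra unit of allowance at querier $j$ is worth to the controller.

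Taking over $j$ completely can be simulated by distorting the queriers that $j$ influences. Its worth is therefore bounded by the other $D_k$. In turn, a small distortion of $j$ is worth only a small fraction of a takeover. These two facts give a linear system of inequalities for the $D_j$. Since the controller sees everything, correlations between views need no separate treatment.

### 3.4 Shared Limits

On-device shared limits are part of $b_t^\chi$, so the theorems cover them too. Suppose the data is static and record $x$ is accessible to a fixed set of $d_x$ queriers. Let $L$ be the total absolute contribution requested from $x$ so far, including the current request, after per-querier filtering.

Let the device multiply its contribution by $\min\{1,\max\{0,2-2L/m\}\}$. This enforces a global budget of $m\epsilon$. One querier moves the multiplier by at most $2/m$, and not at all if $d_x\le m/2$. Hence the $\ell_1$ exposure of $k$ is at most $(2/m)\sum d_x$, summed over the records accessible to $k$ that have $d_x>m/2$.

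A central filter that visibly refuses queries can have infinite exposure. Thm. 3.2(i) says nothing in that case.

## 4 Contribution 2: Collapse Above the Threshold

### 4.1 Threat Model

We now let the mechanism be any randomized online algorithm. It sees all records, queries, and querier identities, and it may keep state and correlate its answers. The system is *open*: new queriers may keep arriving, and the mechanism is not told how many will come.

Records may carry real values in $[0,1]$. Exposure is measured on the plain sums, so it is a property of the scenario alone. Our only utility requirement concerns records that nobody has queried yet.

**Definition 4.1 (Responsiveness).** Let $\alpha,\pi>0$. A mechanism is *$(\alpha,\pi)$-responsive* if the following holds after every history. When a query sums only records inserted since the previous query, its answer is within $\alpha$ of the true sum with conditional probability at least $\pi$.

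Laplace noise with individual filters is responsive, because fresh records have full budgets. It has $\pi=1-e^{-\alpha/\lambda}$, so $\pi/(2\alpha)\to\epsilon/2$ as $\alpha\to0$.

### 4.2 Collapse to the Global Guarantee

> **Theorem 4.2 (Collapse; proof in §B.1–B.2).** Consider an open, $(\alpha,\pi)$-responsive mechanism, and let $R=\pi X/(2\alpha)$. Take any scenario in which the joint view of all queriers has advantage $\Delta$, and any $\xi>0$.
>
> (i) If $R>1$, the scenario can be continued with new queriers, each of $\ell_1$ exposure at most $X$, so that one new querier alone has advantage at least $\pi(1-1/R)\Delta-\xi$.
>
> (ii) If $R>8$, then for every $T\ge1$ there is such a continuation with $\ell_2$ exposure at most $X$ and advantage at least $\pi\Delta/8-\xi$. Only $T$ answers of each new querier react to others, each by at most $X/\sqrt T$.
>
> In both cases, every influence on a new querier is at most $\xi$ in the stated norm, and each new record is read by one query.

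The threshold in (i) is exact for every $\alpha$ and $\pi$. Uniform noise on $[-\alpha/\pi,\alpha/\pi]$ is $(\alpha,\pi)$-responsive and has $\rho=\pi/(2\alpha)$. If $R<1$, Thm. 3.2(ii) bounds each querier's advantage by $\rho/(1-R)$, although the joint advantage can approach $1$.

Part (ii) matches the example in §3.3. Laplace noise tolerates order $(\lambda/x)^2$ reactive answers per querier. Every open, responsive mechanism collapses beyond $(16\alpha/(\pi x))^2$ of them.

**Key insight: hiding the signal from the mechanism.** A mechanism that recognized a signal in the data could try to cancel it. The generator therefore gives the signal a random sign and adds a large random offset. The mechanism's errors become independent of the signs, so they average out across queriers. Accuracy forces the signal itself through, with gain close to $R$ per generation.

> **Corollary 4.3 (Proof in §B.3).** In the setting of Thm. 4.2(i), let $\alpha\ge1$. Suppose also that on every static database the mechanism answers each of $m$ sum queries from distinct queriers, with contributions in $[-1,1]$, within $\alpha$ with probability at least $2/3$. Then there is a scenario with $X_1\le X$, in which no record is read by more than $m$ queriers, where one querier has advantage at least
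> $$\frac{\pi(1-1/R)}{200}\,\min\Big\{1,\frac{\sqrt m}{\alpha}\Big\}.$$

This is the order that full collusion achieves. With Laplace noise of scale $\Theta(\alpha)$, Pinsker's inequality bounds the advantage of all queriers together by $O(\sqrt m/\alpha)$. Tholoniat et al. anticipated square-root growth for approximate DP under per-querier filters [1, §3.2]. The corollary shows that no mechanism meeting its conditions avoids such growth.

**Limitations.** Exposure is a worst-case property of the ecosystem, and we do not show how a browser could enforce it. Thm. 3.2 improves on group privacy mainly when $\epsilon$ is small. The generator in Thm. 4.2 is adversarial and uses many queriers and large batches, so the theorem limits provable guarantees without predicting leakage in an actual market. The $\ell_2$ threshold is determined only up to a constant factor.

## 5 Additional Related Work

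**Multi-querier privacy.** The closest work is [1], which supplies the model, the counterexamples, and the case of zero exposure. Analyst privacy [7, 8, 9] asks a mechanism to hide one analyst's queries from another. It concerns channels inside the mechanism, whereas our channel can also run through the data.

**Weak dependence.** The row-sum condition follows Dobrushin [10], and Thm. 3.2(ii) is a comparison bound of his type. Ghosh and Kleinberg [11] use such a matrix to bound inferential privacy under correlated priors. Information decay in noisy networks is studied in [12, 13]. Lacker [14] obtains entropy bounds for pairwise-interacting diffusions that are quadratic in the coupling, in the spirit of Thm. 3.4. Our bounds control rare events and allow interactions that are not sums of pairwise terms.

**Proof techniques.** The pure-DP proof uses Hilbert's projective metric, as in Birkhoff's contraction theorem [15]. The $\ell_2$ proof was guided by the square-root bound on the variation of a bounded martingale [16]. Layered signal restoration goes back to von Neumann [17]; see also [18]. Making noise data-independent through a flat prior appears in [19]. The test in §B.3 is a tracing statistic in the style of [20].

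## 6 Conclusions

Per-querier budgets do not require perfect siloing. With pure-DP budgets and $R=\epsilon X_1/2<1$, feedback inflates the loss by at most $1/(1-R)$. Once exposure exceeds $2\alpha/\pi$, no open, $(\alpha,\pi)$-responsive mechanism can keep every single querier's advantage below a fixed fraction of the global one. In that regime, a designer who wants a worst-case per-querier guarantee has to provide a global one.

## References

[1] P. Tholoniat, A. Caulfield, G. Cavicchioli, M. Chen, B. Case, A. Cidon, R. Geambasu, M. Lécuyer, M. Thomson. Big Bird: Resilient privacy budgeting across untrusted web domains. SOSP 2026. arXiv:2506.05290.

[2] W3C. Attribution Level 1. Working Draft, September 2026.

[3] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[4] P. Tholoniat et al. Cookie Monster: Efficient on-device budgeting for differentially-private ad-measurement systems. SOSP 2024.

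[5] M. Lécuyer et al. Privacy accounting and quality control in the Sage differentially private ML platform. SOSP 2019.

[6] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[7] C. Dwork, M. Naor, S. Vadhan. The privacy of the analyst and the power of the state. FOCS 2012.

[8] J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC 2013.

[9] E. Cohen et al. Continual differential privacy versus retroactivity. arXiv:2611.39725.

[10] R. Dobrushin. Prescribing a system of random variables by conditional distributions. Theory Probab. Appl., 1970.

[11] A. Ghosh, R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. ITCS 2017.

[12] W. Evans, L. Schulman. Signal propagation and noisy circuits. IEEE Trans. Inf. Theory, 1999.

[13] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

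[14] D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. Probab. Math. Phys., 2023.

[15] G. Birkhoff. Extensions of Jentzsch's theorem. Trans. AMS, 1957.

[16] J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. Israel J. Math., 1977.

[17] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[18] A. Makur, E. Mossel, Y. Polyanskiy. Broadcasting on random directed acyclic graphs. IEEE Trans. Inf. Theory, 2020.

[19] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.

[20] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[21] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.

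[22] D. Bertsekas, S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. 1978.

## A Soundness Below the Threshold (§3 Proofs)

### A.1 A Control Problem

Fix $C$ and an event $E$ in its view. Let $f=\mathbf 1_E+\delta$ with $\delta>0$. By symmetry, it suffices to bound $\mathbb E_1f$ in terms of $\mathbb E_0f$. Write $P_t(v)=P^0_t(v)$, and let $N$ be the number of steps.

We give each step a family of measures and a metric $d$, which may be infinite. Below, $\operatorname{osc}$ is the essential supremum minus the essential infimum.

| Setting | $p$ | Measures | $d(P,Q)$ |
|---|---|---|---|
| Thm. 3.2(i), $k(t)\in C$ | 1 | finite measures | $\Vert\ln(dQ/dP)\Vert_\infty$ |
| Thm. 3.2(i), $k(t)\notin C$ | 1 | probability measures | $\frac12\operatorname{osc}\ln(dQ/dP)$ |
| Thm. 3.2(ii) | 1 | probability measures | total variation |
| Thm. 3.4 | 2 | translates of the noise | length of the shift, divided by $\lambda$ |

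Each metric is geodesic: a finite distance can be split in any proportion by an intermediate measure. The four rows use geometric interpolation, normalized geometric interpolation, mixtures, and intermediate shifts, respectively.

Set $\mu=\epsilon$ for Thm. 3.2(i), $\mu=\rho$ for Thm. 3.2(ii), and $\mu=1/\lambda$ for Thm. 3.4. Set $\Gamma_{kj}=\mu X^{(p)}_{kj}$ and $\Gamma_{kk}=0$. Over the steps of querier $k$, the $\ell_p$ norm of the $d$-distances is then:

- at most $\mu$ when $\chi$ changes;
- at most $\Gamma_{kj}$ when the entries of a querier $j\ne k$ change.

The second row uses $\frac12\operatorname{osc}\le\|\cdot\|_\infty$. The third uses that shifting a unimodal density by $h$ moves it by at most $\rho|h|$ in total variation.

**Value function.** Let $a\ge0$ be a vector of allowances, one per querier. At a step of $k$, let $a\ominus h$ denote $a$ with $a_k$ replaced by $(a_k^p-h^p)^{1/p}$. Define $U_{N+1}(v;a)=f(v)$ and

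$$U_t(v;a)=\sup_{(Q,h):\ d(P_t(v),Q)\le h\le a_{k(t)}}\ \int U_{t+1}(vy;\,a\ominus h)\,Q(dy),$$

where $v$ lists the first $t-1$ answers and $vy$ appends $y$. We take all answer spaces to be standard Borel and all kernels to be Borel. The value functions are then universally measurable [22].

The function $U_t$ is at least $\delta$ and is nondecreasing in $a$. Choosing $Q=P^1_t(v)$ at every step is feasible with allowance $\mu$ per querier. Hence

$$U_1(\emptyset;0)=\mathbb E_0f,\qquad U_1(\emptyset;\mu\mathbf 1)\ge\mathbb E_1f. \tag{2}$$

**Takeover value.** Fix $j\notin C$. Define $H_t$ by the same recursion, except that at $j$'s steps $H_t(v;a)=\sup_yH_{t+1}(vy;a)$. Then $U_t\le H_t$, and $H_t$ does not depend on $a_j$.

**Lemma A.1 (Takeover).** If $v,v'$ differ only in $j$'s entries, then $H_t(v';a)\le U_t(v;a+\Gamma_{\cdot j})$.

*Proof.* Consider all pairs of completions of $v,v'$ that agree outside $j$'s entries. For $k\ne j$, let $x_k(v,v')$ be the supremum, over these pairs, of the $\ell_p$ norm of the distances between their answer laws at $k$'s remaining steps. Put $x_j=0$. Then $x\le\Gamma_{\cdot j}$. We prove $H_t(v';a)\le U_t(v;a+x(v,v'))$ by backward induction. At $t=N+1$ the two sides are equal, since $f$ ignores $j$'s entries.

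At a step of $j$, induction and monotonicity give

$$H_{t+1}(v'y';a)\le U_{t+1}(vy;\,a+x(v,v'))\quad\text{for all }y,y'.$$

Average over $y\sim P_t(v)$ and take the supremum over $y'$.

At a step of $k\ne j$, let $(Q,h)$ be feasible at $(v';a)$, and let $r=d(P_t(v),P_t(v'))$. Then $d(P_t(v),Q)\le h+r$. For every $y$, the vector $x'=x(vy,v'y)$ satisfies $x'\le x$ and $\|(r,x'_k)\|_p\le x_k$. Minkowski's inequality gives

$$\big\|\big(h+r,\ (a\ominus h)_k+x'_k\big)\big\|_p\le a_k+x_k .$$

So $(Q,h+r)$ is feasible at $(v;a+x)$ and leaves allowance at least $(a\ominus h)+x'$. Apply the induction hypothesis, integrate against $Q$, and take the supremum over $(Q,h)$. ∎

**Splitting a move.** Let $j$ be any querier and $\eta>0$. Suppose $(Q,h)$ is feasible at a step of $j$ with allowance $a+\eta e_j$. Put

$$h'=\frac{h\,a_j}{a_j+\eta},\qquad r=h-h',\qquad \eta'=(\eta^p-r^p)^{1/p}.$$

Choose $Q'$ with $d(P_t(v),Q')\le h'$ and $d(Q',Q)\le r$. Let $F(y)=U_{t+1}(vy;a\ominus h')$. Since the split is proportional,

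$$(a+\eta e_j)\ominus h=(a\ominus h')+\eta'e_j,\qquad \int F\,dQ'\le U_t(v;a). \tag{3}$$

**Sensitivities.** Let $D_j$ be the least constant such that $U_t(v;a+\eta e_j)\le e^{\eta D_j}U_t(v;a)$ for all $t,v,a$ and $\eta\ge0$. In each setting we first show that these constants are finite. Put $c_j=\sum_kD_k\Gamma_{kj}$. For $j\notin C$ and $v,v'$ differing only in $j$'s entries, Lemma A.1 gives

$$U_t(v';a)\le H_t(v';a)\le e^{c_j}U_t(v;a). \tag{4}$$

### A.2 Proof of Theorem 3.2

**Part (i).** Fix $j$. Suppose that some $s$ satisfies $\int F\,dQ\le e^{sr}\int F\,dQ'$ for every split at a step of $j$. Then $D_j\le s$, by backward induction. The bound passes unchanged through other queriers' steps. At a step of $j$, by (3), the value of the move $(Q,h)$ is at most

$$e^{s\eta'}\int F\,dQ\le e^{s(\eta'+r)}U_t(v;a)=e^{s\eta}U_t(v;a).$$

For $j\in C$ we have $Q\le e^rQ'$, so $D_j\le1$. For $j\notin C$ we have $Q\le e^{2r}Q'$, so $D_j\le2$. In particular, all $D_j$ are finite.

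We now improve the bound for $j\notin C$. By (4), $\operatorname{osc}\ln F\le c_j$. Let $g=\ln(dQ/dQ')$, so that $\operatorname{osc}g\le2r$, and define

$$K(u,w)=\ln\int e^{ug}F^w\,dQ'.$$

The mixed derivative $\partial_u\partial_wK$ is the covariance of $g$ and $\ln F$ under a tilted probability measure. A variable with oscillation $o$ has variance at most $o^2/4$. So this covariance is at most $rc_j/2$, and

$$\ln\frac{\int F\,dQ}{\int F\,dQ'}=K(1,1)-K(1,0)-K(0,1)+K(0,0)\le\frac{rc_j}2 .$$

Thus $D_j\le c_j/2$ for $j\notin C$. Summing over all queriers,

$$\sum_jD_j\le|C|+\frac12\sum_kD_k\sum_j\Gamma_{kj}\le|C|+R\sum_kD_k. \tag{5}$$

Hence $\sum_jD_j\le|C|/(1-R)$. By (2), $\mathbb E_1f\le\exp(\epsilon\sum_jD_j)\,\mathbb E_0f$. Let $\delta\to0$.

**Part (ii).** Define $D_j$ additively instead, as the least constant with $U_t(v;a+\eta e_j)\le U_t(v;a)+\eta D_j$. Every split satisfies

$$\int F\,dQ-\int F\,dQ'\le r\,(\sup F-\inf F).$$

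Since $\delta\le U_t\le1+\delta$, the same induction gives $D_j\le1$ for all $j$. For $j\notin C$, Lemma A.1 gives $\sup F-\inf F\le c_j$, so $D_j\le c_j$. Summing as in (5) gives $\sum_jD_j\le|C|/(1-\rho X_1)$. By (2), the advantage is at most $\rho\sum_jD_j$. ∎

### A.3 Proof of Theorem 3.4

Translates $Q,Q'$ at distance at most $r$ satisfy $\int(dQ/dQ')^q\,dQ'\le e^{q(q-1)r^2/2}$ for all $q>1$. For Gaussian noise this is a direct computation. For Laplace noise it follows from [21], which proves the inequality for any two probability measures with $\|\ln(dQ/dQ')\|_\infty\le r$. For $\theta\in(0,1)$, Hölder's inequality with $q=1/\theta$ gives

$$\int F^{1-\theta}dQ\le e^{r^2/(2\theta)}\Big(\int F\,dQ'\Big)^{1-\theta}. \tag{6}$$

Let $L=\ln(1+1/\delta)$.

**Lemma A.2.** $D_j\le\sqrt{2L}$ for every $j$.

*Proof.* We claim that, for all $\eta\ge0$,

$$U_t(v;a+\eta e_j)\le e^{\eta^2/(2\theta)}\,U_t(v;a)^{1-\theta}(1+\delta)^\theta .$$

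This holds at $t=N+1$ because $f\le1+\delta$. It passes through other queriers' steps by Jensen's inequality. It passes through $j$'s steps by (3), (6), and $\eta'^2+r^2=\eta^2$.

Since $U_t\ge\delta$, adding $\eta e_j$ raises $\ln U_t$ by at most $\eta^2/(2\theta)+\theta L$. For small $\eta$, the choice $\theta=\eta/\sqrt{2L}$ makes this $\eta\sqrt{2L}$. Larger increments are sums of small ones. ∎

**Lemma A.3.** $D_j\le c_j$ for every $j\notin C$.

*Proof.* Fix $c>c_j$ and $\theta\in(0,1)$. Put $\beta=\theta e^{-(1-\theta)c}$ and

$$\Psi_\eta(u,z)=e^{\eta^2/(2\theta)}u^{1-\theta}z^\theta-\beta z\qquad(u,z>0).$$

This function is jointly concave and increasing in $u$. By the choice of $\beta$, it is nondecreasing in $z$ wherever $z\le e^cu$. We claim that, for all $\eta\ge0$,

$$(1-\beta)\,U_t(v;a+\eta e_j)\le\Psi_\eta\big(U_t(v;a),H_t(v;a)\big). \tag{7}$$

At $t=N+1$ we have $U=H=f$, so (7) holds. It also holds whenever $\eta=0$, by (4) and monotonicity in $z$. Now let $\eta>0$.

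*Steps of other queriers.* Fix a feasible move. Let $\bar u$ and $\bar z$ be the resulting means of $U_{t+1}$ and $H_{t+1}$, both taken without the extra allowance. By induction and concavity, $(1-\beta)$ times the value of the move is at most $\Psi_\eta(\bar u,\bar z)$. We have $\bar u\le U_t$, and $\bar z\le H_t\le e^cU_t$ by (4). Raise $\bar u$ to $U_t$, and then raise $\bar z$ to $H_t$. Neither change decreases $\Psi_\eta$, so (7) follows.

*Steps of $j$.* Split the move as in (3), and write $z=H_t(v;a)$. Since $H$ ignores $a_j$, inequality (4) gives

$$H_{t+1}(vy;a\ominus h')\le z\le e^cF(y)\quad\text{for every }y.$$

By induction and monotonicity in $z$, $(1-\beta)$ times the value of the move is at most $\int\Psi_{\eta'}(F(y),z)\,Q(dy)$. By (6) and (3), this is at most $\Psi_\eta(U_t(v;a),z)$. This proves (7).

Substituting $H_t\le e^cU_t$ into (7) gives

$$\frac{U_t(v;a+\eta e_j)}{U_t(v;a)}\le\frac{e^{\theta c}\big(e^{\eta^2/(2\theta)}-\theta\big)}{1-\theta e^{-(1-\theta)c}} .$$

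Take $\theta=\eta/c$ with $\eta$ small. Since $c-1+e^{-c}\le c^2/2$, the logarithm of the right side is

$$\frac{\eta c}2+\frac\eta c\,(c-1+e^{-c})+O(\eta^2)\le\eta c+O(\eta^2),$$

where the implied constant depends only on $c$. Cutting any increment into ever smaller pieces gives $D_j\le c$. Let $c\downarrow c_j$. ∎

Summing as in (5) gives $\sum_jD_j\le|C|\sqrt{2L}+(X_2/\lambda)\sum_jD_j$. By (2),

$$\ln\frac{\mathbb E_1f}{\mathbb E_0f}\le\frac1\lambda\sum_jD_j\le\frac{|C|\sqrt{2L}}{\lambda-X_2}.$$

This proves Theorem 3.4. ∎

### A.4 Proof of Proposition 3.3

Arrange the queriers in successive layers of size $n$. Each querier in layer $\ell$ asks one query. It sums $x_0$, which has value $1$, and a fresh batch of total value $Xf_{\ell-1}$. Here $f_0=1/2$, and $f_\ell$ is the fraction of answers in layer $\ell$ that exceed $X/2$. Each querier is influenced only by the previous layer, by $X/n$ per member. So $X_1\le X$.

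Fix the number of layers and let $n\to\infty$. By the law of large numbers, the true answer in layer $\ell$ converges in probability to $X/2$ if $\chi=0$, and to $X/2+\lambda s_\ell$ if $\chi=1$, where

$$s_1=\epsilon,\qquad s_{\ell+1}=\epsilon+R(1-e^{-s_\ell}).$$

The probability that a given answer in layer $\ell$ is at most $X/2$ tends to $1/2$ in the first case and to $e^{-s_\ell}/2$ in the second. Finally, $s_\ell$ increases to $s^*$. ∎

## B Collapse Above the Threshold (§4 Proofs)

### B.1 Decoders

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. For $z\in\mathbb R^T$, let $G(z)$ be the fraction of coordinates with $|z_i|\le\alpha$. An odd function $\Lambda:\mathbb R^T\to[-1,1]$ is a *$(\kappa,h^*)$-decoder* if

$$g(h,z):=\mathbb E_\sigma\,\Lambda(h+\sigma_1z_1,\dots,h+\sigma_Tz_T)\ \ge\ \kappa\,h\,G(z) \tag{8}$$

for all $z$ and all $0\le h\le h^*$. The $\sigma_i$ are independent uniform signs. Note that $g$ is odd in $h$.

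**Lemma B.1.** (i) For $T=1$ and any $h^*>0$, there is a decoder with $\kappa=1/(\alpha+h^*)$. (ii) For any $T$, there is a decoder with $h^*=\alpha/\sqrt T$ and $\kappa=\sqrt T/(8\alpha)$.

*Proof.* (i) Take $\Lambda(y)=\operatorname{clip}(\kappa y)$. Then $g(h,z)=\frac12[\Lambda(z+h)-\Lambda(z-h)]$. This is nonnegative, and it equals $\kappa h$ when $|z|\le\alpha$.

(ii) Let $\psi(y)=\operatorname{clip}(y/(2\alpha))$ and $\Lambda(y)=\operatorname{clip}\big(\sum_i\psi(y_i)/(3\sqrt T)\big)$. Write $\psi(h+\sigma_iz_i)=u_i+\sigma_iw_i$, where

$$u_i=\tfrac12[\psi(z_i+h)-\psi(z_i-h)],\qquad w_i=\tfrac12[\psi(z_i+h)+\psi(z_i-h)].$$

We have $0\le u_i\le h/(2\alpha)$, with equality on the right when $|z_i|\le\alpha$. So $u=T^{-1/2}\sum_iu_i$ lies between $\sqrt T\,hG(z)/(2\alpha)$ and $1/2$.

The variable $W=T^{-1/2}\sum_i\sigma_iw_i$ is symmetric with variance at most $1$. Hence $|W|\le2$ with probability at least $3/4$, and

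$$g(h,z)=\tfrac12\,\mathbb E\Big[\operatorname{clip}\tfrac{W+u}3-\operatorname{clip}\tfrac{W-u}3\Big]\ge\frac34\cdot\frac u3\ge\kappa hG(z).\qquad∎$$

### B.2 Proof of Theorem 4.2

We show that any decoder with $\kappa\pi X/(2\sqrt T)>1$ yields advantage at least $\kappa\pi h^*\Delta$, up to an arbitrarily small loss. Both parts then follow from Lemma B.1:

- For (i), take $T=1$ and $h^*=\alpha(R'-1)$ with $1<R'<R$. The condition reads $R/R'>1$, and $\kappa\pi h^*=\pi(1-1/R')$. Let $R'\uparrow R$.
- For (ii), the condition reads $R/8>1$, and $\kappa\pi h^*=\pi/8$.

Let the given scenario have $m$ queriers. Choose a test $\varphi\in\{\pm1\}$ on its transcript with $\mathbb E_1\varphi-\mathbb E_0\varphi=2\Delta$. Fix $\pi'<\pi$ and $\gamma$ with $1<\gamma<\kappa\pi'X/(2\sqrt T)$. Fix $\tau\in(0,h^*]$ with $2\tau\sqrt T\le\min\{\xi,X/m\}$, and an integer $L\ge1$ with $\tau\gamma^L\ge h^*$.

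**Carrying a signal.** Each new query $i$ has an independent uniform sign $\sigma_i$ and an independent offset $o_i$, uniform on $[M,2M]$ with $M\ge h^*$. These constants are built into the generator and into the querier who asks $i$.

To carry a signal $h\in[-h^*,h^*]$, the generator inserts, just before query $i$, records tagged $i$ of total value $S_i=o_i+\sigma_ih$. It uses $\lfloor S_i\rfloor$ records of value $1$ and one record for the remainder. The query sums the records tagged $i$.

Let $Z_i$ be the answer minus $S_i$, treating a refusal as the answer $0$. The querier's *reading* is

$$\sigma_i(\text{answer}-o_i)=h+\sigma_iZ_i .$$

**Relays.** Add $L$ layers of $n$ queriers. Each querier in layer $\ell$ asks $T$ queries that carry $h_\ell$. Its *message* is $\Lambda$ applied to its readings, which the generator can compute from the transcript. Set $h_1=\tau\varphi$. Let $h_{\ell+1}$ be $X/(2\sqrt T)$ times the average message in layer $\ell$, truncated to $[-h^*,h^*]$.

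**Observer.** One last querier asks $n$ blocks of $T$ queries. A uniformly random block $I$ carries $h_{L+1}$, and the others carry $0$. The index $I$ is another built-in constant.

**Exposure.** Fix all the constants. Changing one relay's view moves the next signal by at most $X/(n\sqrt T)$. This affects $T$ answers of each querier in the next stage, so the influence is at most $X/n$. Each original querier has influence at most $2\tau\sqrt T$ on a member of the first layer. There are no other influences on new queriers. All exposure claims therefore hold for $n\ge X/\xi$. When $T=1$, the $\ell_1$ and $\ell_2$ norms agree.

**An ideal experiment.** Draw each $S_i$ independently and uniformly from $[M,2M]$, and define $o_i=S_i-\sigma_ih$, where $h$ is the signal that query $i$ carries. This changes the conditional law of each $S_i$ by at most $h^*/M$ in total variation. For fixed $n$, the real and ideal experiments thus become arbitrarily close as $M\to\infty$.

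In the ideal experiment, the mechanism's inputs do not depend on the signs or on $I$. So the original transcript and all the errors $Z_i$ are jointly independent of the signs and of $I$. Below, $o(1)$ refers to $n\to\infty$, for either value of $\chi$.

**Amplification.** By responsiveness and Azuma's inequality, with probability $1-o(1)$, at least a $\pi'$ fraction of the errors have $|Z_i|\le\alpha$ in each layer and among the observer's queries. Condition on such errors and on the original transcript.

Suppose $\varphi h_\ell\in[\tau,h^*]$. Given the earlier signs, the messages in layer $\ell$ are independent. By (8), $\varphi$ times their average has mean at least $\kappa\pi'\varphi h_\ell$. By Hoeffding's inequality, with probability $1-o(1)$,

$$\varphi h_{\ell+1}\ge\min\{h^*,\gamma\varphi h_\ell\}.$$

Since $L$ is fixed, $h_{L+1}=\varphi h^*$ with probability $1-o(1)$.

**Calibration.** The mechanism might make the observer's noise level depend on $\chi$. The blocks carrying $0$ correct for this. Let $Z^{(b)}$ be the errors in block $b$, and put

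$$\bar g=\frac1n\sum_bg(h^*,Z^{(b)}),\qquad c=\kappa\pi'h^* .$$

By (8), $\bar g\ge c$ under our conditioning. The observer knows $Z^{(b)}$ for every $b\ne I$. It can therefore compute the corresponding average $\hat g$ over those blocks, and $|\hat g-\bar g|\le1/n$. It outputs

$$\Omega=\frac{c}{\max\{c,\hat g\}}\ \Lambda(\text{readings in block }I)\ \in[-1,1].$$

The prefactor is $c/\bar g+o(1)$. When $h_{L+1}=\varphi h^*$, the second factor has mean $\varphi\bar g$ over $I$ and the observer's signs. Hence $\mathbb E_\chi\Omega=c\,\mathbb E_\chi\varphi+o(1)$.

Take $n$ large and then $M$ large. In the real experiment, $\mathbb E_1\Omega-\mathbb E_0\Omega$ is then arbitrarily close to $2c\Delta$. This difference is an average over the offsets, the signs, and $I$, whose law does not depend on $\chi$. Some fixed choice does at least as well and defines a deterministic scenario.

In that scenario $\Omega$ is a function of the observer's view with values in $[-1,1]$. The observer's advantage is therefore at least half the difference. Let $\pi'\uparrow\pi$. ∎

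### B.3 Proof of Corollary 4.3

Let records lie in $\{\pm1\}^m$, and let querier $j$ sum coordinate $j$. Draw the multiplicity of each record type independently and uniformly from $\{1,\dots,M\}$, and draw $x_0$ uniformly.

Given $x_0$, inserting it changes the law of the database by $1/M$ in total variation. Up to this error, the vector $Z$ of the mechanism's errors is independent of $x_0$ and has the same law in both worlds. Subtracting the sums over the database without $x_0$ from the answers leaves $Z+\chi x_0$.

Let $\psi$ truncate to $[-2\alpha,2\alpha]$, and define

$$Y_\chi=\sum_jx_{0,j}\,\psi(Z_j+\chi x_{0,j}).$$

Since $\psi$ is monotone and $\alpha\ge1$, we have $Y_1-Y_0\ge\#\{j:|Z_j|\le\alpha\}$. This count is at most $m$ and has mean at least $2m/3$. So it is at least $m/3$ with probability at least $1/2$.

Independence gives $\mathbb EY_0^2\le4\alpha^2m$. So $|Y_0|\le w:=4\alpha\sqrt m$ with probability at least $3/4$. Both events hold with probability at least $1/4$.

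The test $\frac12\operatorname{clip}(Y/(2w))$ has a range of length $1$. It never decreases from $Y_0$ to $Y_1$, and on the two events it increases by at least $\min\{m/3,w\}/(4w)$. Hence some fixed database and some fixed $x_0$ have joint advantage

$$\Delta\ge\frac1{16}\min\Big\{1,\frac{\sqrt m}{12\alpha}\Big\}-\frac1M\ge\frac1{192}\min\Big\{1,\frac{\sqrt m}{\alpha}\Big\}-\frac1M .$$

This static scenario has zero exposure. Apply Thm. 4.2(i) with $M$ large and $\xi$ small. ∎
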